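\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Key}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Secure and Private Structured-Subset Retrieval:\\
A Short Proof of the Fundamental Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits Secure and Private Structured-Subset Retrieval (SPSSR), in which a user downloads $D$ messages from $N\geq 2$ non-colluding servers, hides its choice from each server, and learns nothing about the other messages. The demand belongs to a known family, and no message is common to all of its members. Issa and Heidarzadeh showed that the optimal rate is $1-1/N$, that the optimal shared-randomness ratio is $D/(N-1)$, and that the least subpacketization level of a rate-optimal balanced linear scheme is $(N-1)/\gcd(D,N-1)$. We give a short, self-contained proof of these results. Once the queries are fixed, all three converse bounds follow from one brief lemma and two one-line entropy estimates. The same argument extends the subpacketization bound to rate-optimal linear schemes that are not balanced.
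\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user download a message from replicated servers while hiding its index from each of them~\cite{CGKS}. Symmetric PIR (SPIR) also hides the remaining messages from the user~\cite{GIKM}. Sun and Jafar~\cite{SJ} proved that the best SPIR rate with $N$ servers is $1-1/N$. Wang, Banawan, and Ulukus~\cite{WBU} obtained the same value when any $D$ out of $K>D$ messages may be requested.

Issa and Heidarzadeh~\cite{IH} introduced Secure and Private Structured-Subset Retrieval (SPSSR), where the possible demands form any family of $D$-subsets with empty intersection. They determined the optimal rate and shared-randomness ratio, and the optimal subpacketization level for balanced linear schemes. Theirs is the only converse for general families that we know of. It uses three lemmas. Two are proved by reference to a companion paper~\cite{IH2}, and the third by splitting a set of messages into demand and interference parts and inducting over subsets of the demand. Two further chains, of thirteen and ten numbered steps, then bound the rate and the randomness.

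This work gives a simpler proof, based on three choices.
\begin{itemize}
\item We fix the queries at the outset. No counterpart of the first two entropy lemmas of~\cite{IH} is then needed.
\item We show that \emph{one} message is independent of an answer \emph{together with all the other messages}. This needs only one demand that omits the message, and it replaces the splitting and the induction.
\item We look only at the answer of largest entropy. That one number controls the rate, the randomness, and the subpacketization level.
\end{itemize}
The converse never uses balance. For linear schemes, it therefore also answers a question raised in~\cite{IH}: unbalanced schemes cannot reach the optimal rate with fewer subpackets. The achievable scheme is not new, and we only shorten its description. Remark~\ref{rem:credit} lists the earlier ideas that we use.

\section{Problem Setup}

We follow the model of~\cite{IH}. Write $[1:n]=\{1,\dots,n\}$, with $[1:0]=\emptyset$. Random variables are in bold, $q$ is a prime power, and logarithms are to base $q$.

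Each of $N\geq 2$ servers holds the messages $\X=(\X_1,\dots,\X_K)$, with $\X_i\in\F_q^L$, and the keys $\Key\in\F_q^M$. The pair $(\X,\Key)$ is uniform on $\F_q^{KL+M}$. For $\mathrm{U}\subseteq[1:K]$, let $\X_{\mathrm{U}}=(\X_i)_{i\in\mathrm{U}}$ and $\overline{\mathrm{U}}=[1:K]\setminus\mathrm{U}$.

The \emph{candidate demands} are sets $\W_1,\dots,\W_E\subseteq[1:K]$ of size $D\geq 1$. As in~\cite{IH}, we assume throughout that
\begin{equation}\label{eq:empty}
\W_1\cap\dots\cap\W_E=\emptyset .
\end{equation}
The user's demand $\mathbf{W}$ is independent of $(\X,\Key)$ and equals each candidate with positive probability.

Given the demand $\W$, the user draws a discrete random tuple of queries $\Q^{[\W]}=(\Q_1^{[\W]},\dots,\Q_N^{[\W]})$, independently of $(\X,\Key)$. Server $n$ applies a fixed function and returns
\[
\A_n^{[\W]}=f_n(\Q_n^{[\W]},\X,\Key).
\]
Let $\A^{[\W]}$ be the tuple of answers. An \emph{SPSSR scheme} satisfies the following for every candidate $\W$.
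\begin{itemize}
\item \emph{Correctness:} $H(\X_{\W}\mid\Q^{[\W]},\A^{[\W]})=0$.
\item \emph{Privacy:} for each $n$, the law of $(\Q_n^{[\W]},\A_n^{[\W]},\X,\Key)$ does not depend on $\W$.
\item \emph{Security:} $I(\X_{\overline{\W}};\Q^{[\W]},\A^{[\W]})=0$.
\end{itemize}
Its \emph{subpacketization level} is $L$, its \emph{shared-randomness ratio} is $M/L$, and its \emph{rate} is
\begin{equation}\label{eq:rate}
\frac{DL}{\sum_{n=1}^N H(\A_n^{[\mathbf{W}]}\mid\Q_n^{[\mathbf{W}]})}.
\end{equation}

A scheme is \emph{linear} if, for each fixed query, the answer is an $\F_q$-linear function of $(\X,\Key)$. It is \emph{$\{0,1\}$-linear} if all coefficients are also $0$ or $1$. It is \emph{balanced} if the servers receive queries of equal length and return answers of equal length.

\section{Main Results}

The two theorems below contain Theorems~1 and~2 of~\cite{IH}, including the validity of the rate and randomness bounds for nonlinear schemes.

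\begin{theorem}\label{thm:rate}
For $N\geq2$ servers and any candidate demands satisfying~\eqref{eq:empty}, every SPSSR scheme has rate at most
\[
R:=1-\frac1N,
\]
and some balanced $\{0,1\}$-linear scheme has rate $R$.
\end{theorem}

Section~\ref{sec:rate} proves the bound, and Section~\ref{sec:ach} gives the scheme.

\begin{theorem}\label{thm:rest}
For $N\geq2$ servers and any candidate demands of size $D$ satisfying~\eqref{eq:empty}, let $L^*:=(N-1)/\gcd(D,N-1)$.
\begin{itemize}
\item[(i)] Every SPSSR scheme has $M/L\geq D/(N-1)$.
\item[(ii)] In every linear SPSSR scheme of rate $R$, balanced or not, $L$ is a multiple of $L^*$.
\item[(iii)] Some balanced $\{0,1\}$-linear scheme of rate $R$ has both $M/L=D/(N-1)$ and $L=L^*$.
\end{itemize}
\end{theorem}

The three parts are proved in Sections~\ref{sec:rand}, \ref{sec:sub}, and~\ref{sec:ach}.

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:indep} below is the fixed-query form of~\cite[Lemma~3]{IH}. Our contribution is its short proof and the short route from it to the three bounds. For $D=1$, Sun and Jafar~\cite{SJ} switch to another demand to show that one answer hides the desired message. As we recall it, the proof in~\cite{GIKM} that SPIR needs shared randomness already treats one database entry at a time. An independence statement for the transcripts of two servers also appears in~\cite{HPY}. Song and Hayashi~\cite{SH} fix the user's randomness and read SPIR answers as shares of a secret. From that viewpoint, \eqref{eq:chain} below is the usual share-size argument for ramp secret sharing~\cite{BM}. Equality conditions at fixed queries were used to bound the message size of PIR codes in~\cite{TSC}. No result of these papers is assumed here.
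\end{remark}

\section{Converse Proofs}

Call a tuple $\mathrm{Q}=(\mathrm{Q}_1,\dots,\mathrm{Q}_N)$ \emph{feasible for $\W$} if $\Pr(\Q^{[\W]}=\mathrm{Q})>0$. Its \emph{answers} are the random variables $\A_n=f_n(\mathrm{Q}_n,\X,\Key)$, and we write $\A=(\A_1,\dots,\A_N)$. Conditioning on the queries does not change the law of $(\X,\Key)$. So, for every tuple feasible for $\W$, correctness, privacy, and security respectively give:
\begin{itemize}
\item[(C)] $\A$ determines $\X_{\W}$.
\item[(P)] For every $n$ and every candidate $\W'$, some tuple feasible for $\W'$ has $n$th entry $\mathrm{Q}_n$.
\item[(S)] $\A$ is independent of $\X_{\overline{\W}}$.
\end{itemize}

\subsection{Upper Bounding the Achievable Rate}\label{sec:rate}

\begin{lemma}\label{lem:indep}
Each answer $\A_n$ of a feasible tuple is independent of $\X$.
\end{lemma}

\begin{proof}
Fix $i\in[1:K]$. By~\eqref{eq:empty}, some candidate $\W'$ omits $i$. By~(P), some tuple feasible for $\W'$ has answers $\A'$ with $\A'_n=\A_n$. Let $\mathbf{Y}$ consist of the messages outside $\W'\cup\{i\}$.

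By~(S), $\A'$ is independent of $(\X_i,\mathbf{Y})$. The messages are independent, so $\X_i$ is independent of $(\A',\mathbf{Y})$. This pair contains $\A_n$, and by~(C) it determines every message other than $\X_i$. Hence $I(\X_i;\A_n\mid\X_{[1:i-1]})=0$. Summing over $i$ gives $I(\X;\A_n)=0$.
\end{proof}

Fix a tuple $\mathrm{Q}$ feasible for some $\W$, and put $T(\mathrm{Q})=\sum_{m=1}^N H(\A_m)$. Let $\A_n$ be an answer of largest entropy, and put $h=H(\A_n)$. Then
\begin{equation}\label{eq:chain}
DL+h=H(\X_{\W},\A_n)\leq H(\A)\leq T(\mathrm{Q})\leq Nh,
\end{equation}
where the four steps use Lemma~\ref{lem:indep}, property~(C), subadditivity, and the choice of $n$. Comparing the two ends gives
\begin{equation}\label{eq:bounds}
h\geq\frac{DL}{N-1},
\quad\text{so}\quad
T(\mathrm{Q})\geq DL+h\geq\frac{NDL}{N-1}.
\end{equation}
The queries are independent of $(\X,\Key)$, so the denominator of~\eqref{eq:rate} is the expectation of $T(\Q^{[\mathbf{W}]})$. By~\eqref{eq:bounds}, the rate is at most $1-1/N$.

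\subsection{Lower Bounding the Shared-Randomness Ratio}\label{sec:rand}

Since $\A_n$ is a function of $(\X,\Key)$, \eqref{eq:bounds} and Lemma~\ref{lem:indep} give
\[
\frac{DL}{N-1}\leq h=H(\A_n\mid\X)\leq H(\Key)=M .
\]
This is Theorem~\ref{thm:rest}(i).

\subsection{Lower Bounding the Subpacketization Level}\label{sec:sub}

At rate $R$, the expectation of $T$ is $NDL/(N-1)$. Then~\eqref{eq:bounds} forces $h=DL/(N-1)$ for every feasible tuple. In a linear scheme, $\A_n$ is uniform on a vector space over $\F_q$, and $h$ is the dimension of that space. Thus $N-1$ divides $DL$, which means that $L^*$ divides $L$. This is Theorem~\ref{thm:rest}(ii).

\section{Achievability Proofs}\label{sec:ach}

We use the scheme of~\cite{IH}, written in matrix form and with an arbitrary grouping of the demand symbols. Each row is a copy of the SPIR scheme of~\cite{SJ}.

\subsection{Achievable Scheme}

Take $L=L^*$, so that $M:=DL/(N-1)$ is an integer, and view $\X$ as a column vector in $\F_q^{KL}$. Split the $DL$ symbols of $\X_{\W}$ into $N-1$ blocks of size $M$. For $n<N$, let $\mathrm{B}_n$ be the $M\times KL$ zero--one matrix, with a single $1$ in each row, for which $\mathrm{B}_n\X$ is block $n$. Let $\mathrm{B}_N=0$.

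The user draws $\bG$ uniformly from $\{0,1\}^{M\times KL}$. Dropping the superscript $[\W]$, the queries and answers are
\[
\Q_n=\bG\oplus\mathrm{B}_n,\qquad \A_n=\Q_n\X+\Key .
\]
Here $\oplus$ is entrywise exclusive-or, and the answers are computed over $\F_q$. The scheme is balanced and $\{0,1\}$-linear.

\subsection{Proof of Optimality}

Because of $\Key$, each answer is uniform on $\F_q^M$ given its query. The rate is therefore $DL/(NM)=R$. By construction, $M/L=D/(N-1)$ and $L=L^*$.

\subsection{Proof of Correctness}

Over $\F_q$, flipping a bit $g$ changes it by $1-2g=\pm1$. Hence
\begin{equation}\label{eq:diff}
\A_n-\A_N=\mathbf{\Delta}_n\mathrm{B}_n\X,\qquad n<N,
\end{equation}
where $\mathbf{\Delta}_n$ is a diagonal matrix of signs determined by $\bG=\Q_N$. The user thus recovers every block.

\subsection{Proof of Privacy}

For every demand, $\Q_n$ is uniform on $\{0,1\}^{M\times KL}$ and independent of $(\X,\Key)$, and $\A_n$ is the same function of $(\Q_n,\X,\Key)$. So the law of $(\Q_n,\A_n,\X,\Key)$ does not depend on the demand.

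\subsection{Proof of Security}

The key makes $\A_N$ independent of $(\bG,\X)$. Therefore $\X_{\overline{\W}}$ is independent of $(\bG,\A_N,\X_{\W})$. This triple determines all the queries and, by~\eqref{eq:diff}, all the answers. Security follows, and Theorems~\ref{thm:rate} and~\ref{thm:rest} are proved.

\section{An Illustrative Example}

Let $N=4$, $K=5$, and $D=3$, with candidates
\[
\W_1=\{1,2,3\},\quad \W_2=\{3,4,5\},\quad \W_3=\{1,2,4\}.
\]
Any two candidates meet, so no single change of demand turns all the desired messages into interference. Lemma~\ref{lem:indep} needs much less. It uses $\W_2$ for $i=1,2$, then $\W_3$ for $i=3$, and $\W_1$ for $i=4,5$. Now~\eqref{eq:chain} reads $3L+h\leq T(\mathrm{Q})\leq4h$, so $M\geq h\geq L$ and $T(\mathrm{Q})\geq4L$.

The scheme meets these bounds with $L=M=1$. Call the messages $a,b,c,d,e$ and the key $s$. If the demand is $\W_1$ and the user draws $(1,0,1,1,0)$, the answers are
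\begin{align*}
\mathrm{A}_1&=c+d+s, & \mathrm{A}_2&=a+b+c+d+s,\\
\mathrm{A}_3&=a+d+s, & \mathrm{A}_4&=a+c+d+s.
\end{align*}
Subtracting $\mathrm{A}_4$ from the others gives $-a$, $b$, and $-c$. Beyond these, the user sees only $d+s$, which is independent of the messages.

\section{Open Problems and Future Directions}

Two extensions lie outside this proof. First, Lemma~\ref{lem:indep} needs the interference messages to be hidden jointly. It does not cover the relaxation proposed in~\cite{IH}, where only small sets of them are protected. Second, property~(P) comes from exact privacy and can fail under arbitrarily small leakage. A converse that tolerates leakage would need a quantitative substitute for it.

\end{document}
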